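# GENERIC LOCAL QUADRATIC CONVERGENCE NEAR CRITICAL LAGRANGE MULTIPLIERS: THE GAUSS–NEWTON METHOD WITH CUBIC REGULARIZATION AND WEIGHTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On degenerate optimization problems, Newton-type methods tend to be attracted to critical Lagrange multipliers and to lose superlinear convergence. We show that for the Gauss–Newton method with cubic regularization and a constant regularization parameter, this attraction is removed by multiplying the constraint equations of the Lagrange system by a large enough constant. We consider infinitely differentiable equality-constrained problems, with no constraint qualification, and it is enough that second-order sufficiency holds with some multiplier. Then, from almost every starting point near the primal solution and any given multiplier, however degenerate, the iterates converge quadratically, and the dual limit is noncritical. For problems given by quadratic forms, every weight above $\sqrt2$ suffices, and this constant is sharp. These results follow from a description of the generic behavior of the method near singular solutions of general equations, under a Łojasiewicz inequality with exponent 3/4 and a stratification assumption.

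**Key words:** Gauss–Newton method; cubic regularization; critical Lagrange multiplier; singular solution; nonisolated solution; quadratic convergence.

**AMS subject classifications.** 90C30, 65K05, 49M15, 65J15.

## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad h(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$, and with the Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Let $\bar x$ be a stationary point, and let $\Lambda\ne\emptyset$ be its set of Lagrange multipliers. When $h'(\bar x)$ is not surjective, $\Lambda$ is an affine set of positive dimension. A multiplier $\lambda\in\Lambda$ is *critical* if $L''_{xx}(\bar x,\lambda)\xi\in\operatorname{im}h'(\bar x)^\top$ for some $\xi\in\ker h'(\bar x)\setminus\{0\}$.

Noncriticality is equivalent to the local Lipschitzian error bound for the Lagrange system. Near a noncritical multiplier, stabilized sequential quadratic programming (SQP) and the Levenberg–Marquardt method converge quadratically [1, 2]. Critical multipliers usually form a thin subset of $\Lambda$. Nevertheless, they attract Newtonian iterates, which then converge only linearly [3, 4]. Stabilization need not prevent this: under a 2-regularity condition, the Newton method and its sufficiently small perturbations converge to a critical solution from open sets of starting points [5].

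Izmailov and Solodov [6] recently analyzed the Gauss–Newton method with cubic regularization; see [7] for earlier related work. For an unconstrained equation $\Phi(u)=0$, the method moves from $u$ to $u+v$, where $v$ solves

$$\text{minimize}\quad \frac12\|\Phi(u)+\Phi'(u)v\|^2+\frac\sigma3\|v\|^3,\quad v\in\mathbb R^p. \tag{1.2}$$

They prove quadratic convergence under the error bound, and point out that $\sigma>0$ may be kept constant. They also prove that if $\sigma$ is proportional to $\|\Phi(u)\|^\theta$ with $\theta\ge1$, then 2-regular singular solutions attract the iterates, just as for the Newton method. For constant $\sigma$, the behavior near singular solutions is described there only by an example with sublinear convergence.

We show that a constant $\sigma$ makes it possible to remove the attraction to critical multipliers. We apply (1.2) to the weighted Lagrange system

$$\Phi_c(x,\lambda)=\bigl(L'_x(x,\lambda),\ c\,h(x)\bigr)=0, \tag{1.3}$$

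where $c>0$ is fixed. It is enough to assume the following weak second-order sufficient condition, in which the multiplier may depend on the direction:

$$\forall\,\xi\in\ker h'(\bar x)\setminus\{0\}\quad\exists\,\hat\lambda\in\Lambda:\quad L''_{xx}(\bar x,\hat\lambda)[\xi,\xi]>0. \tag{1.4}$$

Our main result is Theorem 4.1. Let (1.4) hold, let $\bar\lambda\in\Lambda$ be arbitrary, and let $c$ exceed an explicit threshold depending on the problem and on $\bar\lambda$. Then, for every $\sigma>0$, the method converges from all starting points near $(\bar x,\bar\lambda)$. For almost all of them, the dual limit is noncritical and the rate is quadratic. The corank of $\bar\lambda$ and the geometry of the set of critical multipliers are unrestricted.

The weight has no effect on the Newton step. With constant $\sigma$, however, the regularization dominates along the null space of a singular Jacobian. The direction of the error then follows a gradient flow on a sphere, and this flow depends on $c$. For large $c$, all its equilibria that can carry slow convergence are unstable.

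Section 2 proves local convergence for general equations under a Łojasiewicz inequality, and shows that the rate is either quadratic or exactly of order $k^{-2}$. Section 3 adds a stratification assumption and gives a necessary condition, and a closely related sufficient one, for slow convergence to occur from a set of positive measure. Section 4 treats (1.3) and establishes the sharp threshold $\sqrt2$ for problems given by quadratic forms.

The closest earlier work on avoiding critical multipliers is that of Fischer, Izmailov and Scheck [8], extended to inequality constraints in [9]. There, the dual iterate is replaced by a specially constructed function of the primal one which, under suitable assumptions, stays away from the critical multiplier in question. Another approach [10] identifies the degeneracy subspace of the constraints and stabilizes SQP along it. Here there is no dual correction and no rank identification. We are not aware of an earlier result giving quadratic convergence to noncritical multipliers from almost all points in a neighborhood of an arbitrary critical one.

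Several of our tools come from elsewhere. The length estimate in Section 2 is Łojasiewicz's argument [11]; see [12] for its use with the Levenberg–Marquardt method. The role of critical points of a leading form on the sphere is well known for gradient flows [13, 14]. Avoidance of strict saddle points by invariant-manifold arguments appears in [15], and for vanishing stepsizes in [16]. Those results do not apply directly here: critical solutions are global minimizers of the residual, and our iteration map need not be a local diffeomorphism.

We use the following notation. "Smooth" means $C^\infty$, norms are Euclidean, and $B(u,\varepsilon)$ is a closed ball. First derivatives of scalar functions are identified with gradients. The letter $C$ denotes positive constants that may change from line to line, and $\alpha_k\asymp\beta_k$ means that $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$. Quadratic convergence means Q-quadratic convergence, with finite termination allowed. "Null" and "almost every" refer to Lebesgue measure.

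## 2 Local convergence and the two possible rates

In this section and the next, $\Phi:\mathbb R^p\to\mathbb R^q$ is smooth, $U=\Phi^{-1}(0)$, $\bar u\in U$, and $\sigma>0$ is fixed. Put $F=\|\Phi\|^2/2$. Let $v=v(u)$ be the unique solution of (1.2), and let $\Psi(u)=u+v(u)$, so that the method is $u^{k+1}=\Psi(u^k)$.

With $J=\Phi'(u)$ and $w=\Phi(u)+Jv$, the step is characterized by

$$J^\top w+\sigma\|v\|v=0. \tag{2.1}$$

In particular, $v=0$ if and only if $F'(u)=0$. Since $\Phi(u)=w-Jv$, (2.1) gives

$$F(u)=\frac12\|w\|^2+\sigma\|v\|^3+\frac12\|Jv\|^2. \tag{2.2}$$

In place of the error bound, we assume the Łojasiewicz inequality for $F$ with exponent 3/4:

$$\|\Phi(u)\|^{3/2}=O(\|F'(u)\|)\quad\text{as }u\to\bar u. \tag{2.3}$$

For (1.3), this property will be derived in Section 4.

**Proposition 2.1** *Let (2.3) hold. For every $\varepsilon>0$ and every $u^0$ close enough to $\bar u$, the sequence $\{u^k\}$ stays in $B(\bar u,\varepsilon)$ and converges to some $u^*\in U$, and*

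$$\|u^k-u^*\|^2=O(\|\Phi(u^k)\|). \tag{2.4}$$

*Proof.* Let $u\notin U$ tend to $\bar u$. Then $v\neq0$ by (2.3), and $v\to0$ by (2.2). Put $u^+=u+v$ and $r=\|\Phi(u^+)\|$. Since $\Phi(u^+)=w+O(\|v\|^2)$, (2.1) yields $F'(u^+)=O(\|v\|^2+\|v\|r)$. By (2.3), $r^{3/2}=O(\|v\|^2+\|v\|r)$. Hence

$$r=O(\|v\|^{4/3}),\qquad w=O(\|v\|^{4/3}). \tag{2.5}$$

It follows that $F(u^+)=\|w\|^2/2+O(\|v\|^{10/3})$. Setting $\delta=\sigma\|v\|^3+\|Jv\|^2/2$, we obtain from (2.2) that

$$F(u)-F(u^+)\ge\delta/2,\qquad F(u)\le\delta+C\|v\|^{8/3}.$$

As $\|v\|=O(\delta^{1/3})$, we have $F(u)^{3/4}\|v\|\le\delta^{3/4}\|v\|+C\|v\|^3=O(\delta)$. By concavity,

$$F(u)^{1/4}-F(u^+)^{1/4}\ge\frac{F(u)-F(u^+)}{4F(u)^{3/4}}\ge\frac{\|v\|}{C}.$$

Thus, as long as the iterates remain near $\bar u$, the total length of the steps from $u^k$ onward is at most $CF(u^k)^{1/4}$. By induction, they stay in $B(\bar u,\varepsilon)$ if $u^0$ is close enough to $\bar u$. They therefore converge and satisfy (2.4). The limit belongs to $U$ by (2.5). ∎

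For $z\in U$, let $N_z=\ker\Phi'(z)$. Let $P_z$ and $\Pi_z$ be the orthogonal projectors onto $N_z$ and $(\operatorname{im}\Phi'(z))^\perp$, respectively. Define

$$Q_z(d)=\frac12\Pi_z\Phi''(z)[d,d],\qquad\varphi_z(d)=\frac12\|Q_z(d)\|^2,\qquad d\in N_z.$$

Then $\varphi_z$ is a quartic form on $N_z$, with $\varphi_z'(d)=P_z(\Phi''(z)[d])^\top Q_z(d)$. We call a unit vector $d\in N_z$ a *characteristic direction* at $z$ if

$$\varphi_z(d)>0,\qquad\varphi_z'(d)=4\varphi_z(d)\,d.$$

These are the critical points of $\varphi_z$ on the unit sphere at which $\varphi_z$ is positive.

**Theorem 2.1** *Let a sequence of iterates converge to $u^*\in U$ and satisfy (2.4). Write $e^k=u^k-u^*=e_1^k+e_2^k$, with $e_1^k\in N_{u^*}^\perp$ and $e_2^k\in N_{u^*}$. Then one of the following holds.*

*(a) $\|e_2^k\|\le\|e_1^k\|$ for all large $k$, and the rate of convergence is quadratic.*

*(b) There is a characteristic direction $d$ at $u^*$ such that*

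$$k^2e^k\to\frac{\sigma}{\varphi_{u^*}(d)}\,d,\qquad e_1^k=O(k^{-4}). \tag{2.6}$$

We call the sequence *fast* in case (a) and *slow* in case (b).

*Proof.* We drop the subscript $u^*$, and the index $k$ where possible. Put $J_0=\Phi'(u^*)$.

Comparing $v$ with $-e$ in (1.2) gives $\|w\|^2+\|v\|^3=O(\|e\|^3)$. Moreover,

$$J_0^\top w=O(\|e\|\|w\|+\|v\|^2),\qquad\Pi w=\Pi\Phi(u)+O(\|e\|\|v\|), \tag{2.7}$$

the first relation following from (2.1). Hence $w=O(\|e\|^2)$. We also have $w=J_0(e+v)+O(\|e\|^2)$, and the projection of (2.1) onto $N$ reads

$$\sigma\|v\|v_2=-P(J-J_0)^\top w. \tag{2.8}$$

Consequently,

$$e_1^{k+1}=O(\|e^k\|^2),\qquad e_2^{k+1}=e_2^k+O(\|e^k\|^{3/2}). \tag{2.9}$$

If $\|e_2^k\|\le\|e_1^k\|$ for all large $k$, this proves (a).

Otherwise, $\|e_2^k\|>\|e_1^k\|$ for arbitrarily large $k$, and by (2.9) this inequality then persists. Put $\rho_k=\|e_2^k\|$ and $d^k=e_2^k/\rho_k$. By (2.9), $\rho_{k+1}/\rho_k\to1$, the vectors $e_1$ and $v_1$ are $O(\rho^2)$, and $v=O(\rho^{3/2})$. Now (2.7) gives

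$$w=Q(e_2)+O(\rho^{5/2}).$$

Since $\Phi(u^{k+1})=w+O(\rho^3)$, (2.4) shows that $\varphi(d^k)$ is bounded away from zero for large $k$. So is $\|\varphi'(d^k)\|\ge4\varphi(d^k)$.

From (2.8) we get $\sigma\|v_2\|v_2=-\varphi'(e_2)+O(\rho^{7/2})$. Hence

$$v_2=-m_k\rho_k^{3/2}\varphi'(d^k)+O(\rho_k^2),\qquad m_k=(\sigma\|\varphi'(d^k)\|)^{-1/2}\asymp1.$$

Let $g^k=\varphi'(d^k)-4\varphi(d^k)d^k$, the gradient of $\varphi$ on the unit sphere at $d^k$. We obtain

$$\rho_{k+1}^{-1/2}-\rho_k^{-1/2}=2m_k\varphi(d^k)+o(1),\qquad d^{k+1}=d^k-m_k\rho_k^{1/2}g^k+O(\rho_k). \tag{2.10}$$

The first relation gives $\rho_k\asymp k^{-2}$. By the second, for $C_1$ large enough, the numbers $\psi_k=\varphi(d^k)+C_1/k$ satisfy

$$\psi_k-\psi_{k+1}\ge\frac{(\|g^k\|+k^{-1/2})^2}{Ck}$$

for all large $k$. They thus decrease to some $\psi_*$, and $\varphi(d^k)\to\psi_*$.

The Łojasiewicz gradient inequality [11], applied to the polynomial $\varphi$ on the compact sphere, provides $\vartheta\in[1/2,1)$ such that $|\varphi(d^k)-\psi_*|^\vartheta\le C\|g^k\|$ for large $k$. Therefore $(\psi_k-\psi_*)^\vartheta\le C(\|g^k\|+k^{-1/2})$, and by concavity,

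$$(\psi_k-\psi_*)^{1-\vartheta}-(\psi_{k+1}-\psi_*)^{1-\vartheta}\ge\frac{\|g^k\|}{Ck}.$$

Hence $\sum_k\|g^k\|/k<\infty$. By (2.10), $\{d^k\}$ converges to some $d$. Then $\{g^k\}$ also converges, and its limit must be zero, so $d$ is characteristic. Finally, $2m_k\varphi(d^k)\to(\varphi(d)/\sigma)^{1/2}$, and (2.10) gives (2.6). ∎

## 3 Convergence from almost every starting point

We now add the following assumption.

**(S)** Near $\bar u$, the set $U$ is a disjoint union of countably many smooth embedded submanifolds, called strata, on each of which $\Phi'$ has constant rank.

This is automatic for analytic $\Phi$, because semianalytic sets admit locally finite partitions into analytic submanifolds [17].

Let $Z\subset U$ be a smooth submanifold on which $\Phi'$ has constant rank. For $z\in Z$, the tangent space $T_zZ$ is contained in $N_z$, and we put

$$K_z=N_z\cap(T_zZ)^\perp.$$

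Under (S), $Z$ is understood to be the stratum containing $z$. Differentiating $\Phi'(z)d(z)=0$ along $Z$, where $d(\cdot)$ is a smooth field of null vectors, we see that

$$\Pi_z\Phi''(z)[t,d]=0\qquad\forall\,t\in T_zZ,\ d\in N_z. \tag{3.1}$$

Thus $\varphi_z$ is invariant under translations along $T_zZ$. In particular, characteristic directions belong to $K_z$.

We call a characteristic direction $d$ *semistable* if

$$\varphi_z''(d)[\eta,\eta]\ge4\varphi_z(d)\|\eta\|^2\qquad\forall\,\eta\in K_z, \tag{3.2}$$

and *stable* if the inequality is strict for $\eta\ne0$. Since $\varphi_z''(d)d=12\varphi_z(d)d$, these are the second-order necessary and sufficient conditions, respectively, for $d$ to minimize $\varphi_z$ locally on the unit sphere of $K_z$.

**Theorem 3.1** *Let (2.3) and (S) hold. Then, for almost every $u^0$ close enough to $\bar u$, the iterates converge to some $u^*\in U$, and one of the following holds.*

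*(a) The rate is quadratic, $K_{u^*}=\{0\}$, and $\operatorname{dist}(u,U)=O(\|\Phi(u)\|)$ as $u\to u^*$.*

*(b) Relation (2.6) holds with a semistable characteristic direction $d$.*

**Theorem 3.2** *Let $Z\subset U$ be a smooth submanifold on which $\Phi'$ has constant rank, and let there be a stable characteristic direction at $z^*\in Z$. Then every neighborhood of $z^*$ contains a nonempty open set of starting points from which the iterates converge to some $u^*\in Z$, with $\|u^k-u^*\|\asymp k^{-2}$.*

To prove Theorem 3.1, we show that every exceptional sequence meets one of countably many small sets. For a unit vector $\xi$, call a set $S\subset\mathbb R^p$ *$\xi$-thin* if

$$\left\|\frac{u-u'}{\|u-u'\|}-\xi\right\|\ge\frac1{10}\qquad\text{for all distinct }u,u'\in S.$$

The closure of a $\xi$-thin set is $\xi$-thin.

**Lemma 3.1** *Under (2.3), every small enough $\varepsilon>0$ has the following property. Let $S$ be $\xi$-thin, where $\xi\in N_z$ for some $z\in U\cap B(\bar u,\varepsilon)$. Then the starting points whose iterates stay in $B(\bar u,\varepsilon)$ and meet $S$ form a null set.*

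*Proof.* In this proof, the subscripts 1 and 2 denote components in $N_{\bar u}^\perp$ and $N_{\bar u}$. For $\alpha\in(0,1/80)$, let $\mathcal K=\{\eta\mid\|\eta_1\|\le\alpha\|\eta\|\}$. We first show that if $\alpha$ is small enough, then

$$\Psi'(u)(\mathcal K\setminus\{0\})\subset\mathcal K\setminus\{0\}\qquad\text{for all }u\notin U\text{ close enough to }\bar u. \tag{3.3}$$

For such $u$ we have $v\ne0$. Put $\mu=\sigma\|v\|$ and $G=I+vv^\top/\|v\|^2$. The derivative of (2.1) with respect to $v$ is the positive definite matrix $J^\top J+\mu G$. Hence $\Psi$ is smooth near $u$, and $\eta^+=\Psi'(u)\eta$ satisfies

$$(J^\top J+\mu G)\eta^+=\mu G\eta-(\Phi''(u)[\eta])^\top w-J^\top\Phi''(u)[\eta,v]. \tag{3.4}$$

Let $\eta\in\mathcal K$, $\|\eta\|=1$. Below, $C$ does not depend on $\alpha$, and $o(\cdot)$ refers to $u\to\bar u$, uniformly in $\eta$. We have $\|J\eta\|\le C\alpha+o(1)$, and $w=o(\mu)$ by (2.5). For small $\alpha$, the inner product of (3.4) with $\eta$ therefore gives

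$$\mu/2\le(C\alpha+o(1))\|J\eta^+\|+2\mu\|\eta^+\|.$$

Thus $\eta^+\ne0$ and $\mu\le C\alpha\|\eta_1^+\|+o(\|\eta^+\|)$. The right-hand side of (3.4) has norm at most $C\mu$, so

$$\|\eta_1^+\|\le C\mu+o(\|\eta^+\|)\le C\alpha\|\eta_1^+\|+o(\|\eta^+\|).$$

For small $\alpha$, this yields $\|\eta_1^+\|=o(\|\eta^+\|)$, proving (3.3).

Fix such an $\alpha$. Take $\varepsilon$ so small that (3.3) holds on $B(\bar u,\varepsilon)\setminus U$, and that $\|\xi_1\|\le\alpha$ for all $\xi$ as in the statement. Suppose that the iterates from $u^0$ stay in this ball and first meet $S$ at step $k$. Points of $U$ are fixed by $\Psi$, so $u^0,\dots,u^{k-1}\notin U$, and $\Psi^k$ is smooth near $u^0$.

By (3.3), $(\Psi^k)'(u^0)$ maps $N_{\bar u}$ injectively onto a subspace contained in $\mathcal K$. This subspace projects bijectively onto $N_{\bar u}$. Hence there is $\eta\in N_{\bar u}$ whose image lies in $\mathcal K$ and has second component $\xi_2$. That image is within $3\alpha$ of $\xi$. By continuity, $\|(\Psi^k)'(u)\eta-\xi\|\le4\alpha$ on an open ball $\mathcal B$ centered at $u^0$.

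If $u,u+t\eta\in\mathcal B$ with $t>0$, then $\Psi^k(u+t\eta)-\Psi^k(u)$ is nonzero, and after normalization it is within $8\alpha<1/10$ of $\xi$. Thus every line parallel to $\eta$ meets the Borel set $\{u\in\mathcal B\mid\Psi^k(u)\in\operatorname{cl}S\}$ at most once. By Fubini's theorem, this set is null. For each $k$, countably many such balls cover the starting points in question. ∎

We next introduce coordinates near a point $z^*\in Z$. Let $\zeta\mapsto z(\zeta)$ parametrize $Z$, with $z(0)=z^*$ and $z'(0)$ isometric. Let $A(\zeta)$ and $E(\zeta)$ be smooth matrices whose columns are orthonormal bases of $K_{z(\zeta)}$ and $N_{z(\zeta)}^\perp$. Then

$$\Theta(\zeta,a,b)=z(\zeta)+A(\zeta)a+E(\zeta)b$$

is a local diffeomorphism, and $\Theta'(0)$ is orthogonal. Variables of dimension zero are omitted. The last two block rows of $(\Theta^{-1})'(z(\zeta))$ are $A(\zeta)^\top$ and $E(\zeta)^\top$. In particular, the point $z(\zeta)+e$ has coordinates

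$$a=A(\zeta)^\top e+O(\|e\|^2),\qquad b=E(\zeta)^\top e+O(\|e\|^2). \tag{3.5}$$

Below, $z$, $A$, $E$ and $J_0=\Phi'(z)$ are evaluated at $\zeta$.

**Lemma 3.2** *Let $\xi\in K_{z^*}$ be a unit vector. There is a $\xi$-thin set that is met by every fast sequence whose limit lies in $Z$ and is close enough to $z^*$.*

*Proof.* Let $u=\Theta(\zeta,t\hat a,t\hat b)$ with $t>0$ and $\hat b\ne0$. We seek the step in the form $v=-tE\hat b+t^2Y$. By Taylor's formula, $w=t^2W$, where $W$ is smooth in $(\zeta,\hat a,\hat b,Y,t)$ up to $t=0$. At $t=0$ we have $W=J_0Y+W_0$, with $W_0$ independent of $Y$.

Divide the components of (2.1) in $N_z^\perp$ and $N_z$ by $t^2$ and $t^3$, respectively. The resulting equations are smooth up to $t=0$, where they read

$$J_0^\top(J_0Y+W_0)=\sigma\|\hat b\|E\hat b,$$

$$P_z(\Phi''(z)[A\hat a+E\hat b])^\top(J_0Y+W_0)+\sigma\|\hat b\|P_zY=0.$$

This linear system is nonsingular: the first equation determines $Y-P_zY$, and the second then determines $P_zY$. By the implicit function theorem and the uniqueness of $v$, $Y$ is a smooth function of $(\zeta,\hat a,\hat b,t)$ near the compact set where $\zeta=0$, $\|\hat a\|\le4$, $\|\hat b\|=1$, $t=0$.

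Since $u+v=\Theta(\zeta,t\hat a,0)+t^2Y$, in the coordinates $\chi=(\zeta,a,b)$ the iteration takes the form

$$\chi\mapsto(\zeta,a,0)+R(\chi),\qquad\|R(\chi)\|\le C\|b\|^2,\quad\|R'(\chi)\|\le C\|b\|,$$

for small $\chi$ with $b\ne0$ and $\|a\|\le4\|b\|$. Also, $R(\zeta,0,0)=0$.

For small $r>0$, let $\Omega=\{\chi\mid\|\chi\|\le r,\ \|a\|\le2\|b\|\}$. For $\chi,\chi'\in\Omega$ and $t=\max\{\|b\|,\|b'\|\}$, we have

$$\|R(\chi)-R(\chi')\|\le Ct\|\chi-\chi'\|.$$

Indeed, if $\|\chi-\chi'\|\ge t/3$, this follows from the bound on $R$. Otherwise the bound on $R'$ applies along the segment joining the two points.

Let $S$ be the set of starting points of sequences contained in $\Theta(\Omega)$. For small $r$, such sequences satisfy $\|b^k\|\le2^{-k}r$, and hence $a^k\to0$. Denoting by $\delta$ the differences between two of them, we have

$$\|\delta\chi^{k+1}\|\le(1+Cr2^{-k})\|\delta\chi^k\|,\qquad\|\delta a^{k+1}-\delta a^k\|\le Cr2^{-k}\|\delta\chi^k\|.$$

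Since $\delta a^k\to0$, summation gives $\|\delta a^0\|\le Cr\|\delta\chi^0\|$. For small $r$, all chords of $S$ are thus nearly orthogonal to $K_{z^*}$, and $S$ is $\xi$-thin. By (3.5), every fast sequence with limit $z(\zeta)$, $\|\zeta\|<r$, eventually stays in $\Theta(\Omega)$, and so meets $S$. ∎

For slow sequences, we use rescaled coordinates depending on the iteration index:

$$u^k=\Theta(\zeta^k,k^{-2}\omega^k,k^{-3}s^k).$$

For the rest of this section, $\chi=(\zeta,\omega,s)$. Given a characteristic direction $d$ at $z^*$, put

$$\ell=\sigma/\varphi_{z^*}(d),\qquad\omega^*=\ell A(0)^\top d,\qquad\chi^*=(0,\omega^*,0).$$

**Lemma 3.3** *For $\chi=\chi^k$ near $\chi^*$ and small $\tau=1/k$, the point $\chi^+=\chi^{k+1}$ is given by*

$$\zeta^+=\zeta+\tau^3R_1,\qquad\omega^+=\omega+\tau X(\chi)+\tau^2R_2,\qquad s^+=\tau R_3, \tag{3.6}$$

*where $X$ and $R_i=R_i(\chi,\tau)$ are smooth near $\chi^*$ and $(\chi^*,0)$, respectively. Moreover, $X(\chi^*)=0$, $X'_s(\chi^*)=0$, and $M=X'_\omega(\chi^*)$ is symmetric. The direction $d$ is semistable if and only if $M$ is negative semidefinite, and stable if and only if $M$ is negative definite.*

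*Proof.* We have $u=z+\tau^2A\omega+\tau^3Es$. We seek the step in the form

$$v=\tau^3(V-Es+\tau EY),\qquad V\in N_z,$$

with $V$ expressed in a smooth basis of $N_z$. Then $w=\tau^4W$, where $W$ is smooth and equals $J_0EY+\Phi''(z)[A\omega,A\omega]/2$ at $\tau=0$.

Divide the components of (2.1) in $N_z^\perp$ and $N_z$ by $\tau^4$ and $\tau^6$, respectively. For $V\neq0$, the resulting equations are smooth up to $\tau=0$. At $\tau=0$, the first is $J_0^\top W=0$. This is a nonsingular linear equation for $Y$ alone, and it gives $W=Q_z(A\omega)$. The second then becomes

$$\varphi_z'(A\omega)+\sigma\sqrt{\|V\|^2+\|s\|^2}\;V=0. \tag{3.7}$$

At $\chi^*$, its solution is $V=-2\ell d$, and its derivative with respect to $V$ is the nonsingular operator $2\sigma\ell(I+dd^\top)$. By the implicit function theorem, $V$ and $Y$ are smooth in $(\chi,\tau)$.

The unscaled coordinates change by $\int_0^1(\Theta^{-1})'(u+tv)v\,dt$, and $(\Theta^{-1})'(u+tv)-(\Theta^{-1})'(z)$ is $\tau^2$ times a smooth function. Hence $\zeta^+-\zeta$ is $\tau^3$ times a smooth function. Up to $\tau^5$ times smooth functions,

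$$a^+=\tau^2\omega+\tau^3A^\top V,\qquad b^+=\tau^4Y.$$

Since $k+1=(1+\tau)/\tau$, we obtain (3.6) with $X=2\omega+A^\top V$, where $V$ solves (3.7).

Clearly $X(\chi^*)=0$ and $X_s'(\chi^*)=0$. Identifying $\omega$ with $A(0)\omega\in K_{z^*}$ and differentiating (3.7), we get

$$M=2I-\frac{(I+dd^\top)^{-1}\varphi_{z^*}''(d)}{2\varphi_{z^*}(d)}.$$

Thus $Md=-d$, and $M=2I-\varphi_{z^*}''(d)/(2\varphi_{z^*}(d))$ on the invariant subspace $K_{z^*}\cap d^\perp$. The remaining assertions follow. ∎

**Lemma 3.4** *Let $d$ be a characteristic direction at $z^*$ that is not semistable. There are a unit vector $\xi\in K_{z^*}$ and countably many $\xi$-thin sets with the following property. Every slow sequence with limit in $Z$, whose limit and direction are close enough to $z^*$ and $d$, meets one of these sets.*

*Proof.* Write $\omega=\omega_++\omega_-$ according to the positive and nonpositive eigenvalues of $M$. Let $m$ be the smallest positive eigenvalue, let $\hat\xi$ be a corresponding unit eigenvector, and put $\xi=A(0)\hat\xi$.

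For a small open ball $\mathcal O$ centered at $\chi^*$, let $S_j$ be the set of points $u$ such that the sequence started at $u^j=u$ has $\chi^k\in\mathcal O$ for all $k\ge j$. By (3.6), the differences between two such sequences satisfy

$$\begin{aligned}&\|\delta\zeta^+-\delta\zeta\|\le C_0\tau^3\|\delta\chi\|,\qquad\|\delta s^+\|\le C_0\tau\|\delta\chi\|,\\&\|\delta\omega^+-(I+\tau M)\delta\omega\|\le\tau(\kappa\|\delta\chi\|+C_0\|\delta\zeta\|).\end{aligned} \tag{3.8}$$

Here $C_0$ is fixed, while $\kappa>0$ can be made arbitrarily small by taking $\mathcal O$ small and $j$ large. Fix $\kappa\le1/4$ with $(2+C_0)\kappa\le m/2$. We claim that for small $\mathcal O$ and all large $j$, the set $S_j$ is $\xi$-thin.

Suppose that a normalized chord of $S_j$ is within $1/10$ of $\xi$. Since $\Theta'(0)$ is orthogonal, in the unscaled coordinates the normalized chord is within $1/8$ of $(0,\hat\xi,0)$. With $\Delta_k=\|\delta\omega_+^k\|$, this gives $\Delta_j>0$ and

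$$\|\delta\omega_-^j\|\le\Delta_j/7,\qquad\|\delta\zeta^j\|\le\Delta_j/j^2,\qquad\|\delta\chi^j\|\le j\Delta_j.$$

One application of (3.8) gives $\|\delta\chi^{j+1}\|=O(\Delta_j)$. After a second application,

$$\|\delta\omega^{j+2}-\delta\omega^j\|\le(\kappa+O(1/j))\Delta_j,\qquad\|\delta s^{j+2}\|+\|\delta\zeta^{j+2}\|=O(\Delta_j/j).$$

For large $j$, the following therefore holds at $k=j+2$:

$$\Delta_k>0,\qquad\|\delta\omega_-^k\|\le\Delta_k,\qquad\|\delta s^k\|\le\Delta_k,\qquad\|\delta\zeta^k\|\le\kappa\Delta_k. \tag{3.9}$$

If (3.9) holds at some $k\geq j$, then $\|\delta\chi^k\|\le2\Delta_k$, and (3.8) yields

$$\Delta_{k+1}\ge(1+\tau m/2)\Delta_k\ge\|\delta\omega_-^{k+1}\|,$$

$$\|\delta s^{k+1}\|\le2C_0\tau\Delta_k,\qquad\|\delta\zeta^{k+1}\|\le(\kappa+2C_0\tau^3)\Delta_k.$$

For large $j$, this implies (3.9) at $k+1$. Hence $\Delta_{k+1}\ge(1+m/(2k))\Delta_k$ for all $k\ge j+2$, and $\Delta_k\to\infty$. This contradicts the boundedness of $\mathcal O$ and proves the claim.

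Finally, consider a slow sequence with limit $z(\zeta')$ and direction $d'$. By (2.6) and (3.5),

$$\chi^k\to\bigl(\zeta',\ \sigma A(\zeta')^\top d'/\varphi_{z(\zeta')}(d'),\ 0\bigr).$$

Since $\Pi_z$ is continuous on $Z$, this point lies in $\mathcal O$ when $(\zeta',d')$ is close to $(0,d)$. The sequence then meets $S_j$ for all large $j$. ∎

*Proof of Theorem 3.1.* Take $\varepsilon$ as in Lemma 3.1, small enough for (S) to apply in $B(\bar u,\varepsilon)$. By Proposition 2.1 and Theorem 2.1, all sequences starting near $\bar u$ stay in this ball and are fast or slow.

For each stratum $Z$, cover the points $z^*\in Z\cap B(\bar u,\varepsilon)$ with $K_{z^*}\ne\{0\}$ by countably many neighborhoods from Lemma 3.2. Likewise, cover the pairs $(z^*,d)$, with $z^*\in Z\cap B(\bar u,\varepsilon)$ and $d$ characteristic but not semistable, by countably many neighborhoods from Lemma 3.4. By Lemma 3.1, outside a null set of starting points, every fast sequence has $K_{u^*}=\{0\}$ and every slow sequence has a semistable direction.

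If $K_{u^*}=\{0\}$, then $N_z=T_zZ$ for $z\in Z$ near $u^*$. For $u$ near $u^*$ and its projection $z$ onto $Z$, we then have $u-z\in N_z^\perp$. As the rank is constant on $Z$, this gives $\|u-z\|=O(\|\Phi(u)\|)$. ∎

*Proof of Theorem 3.2.* Lemma 3.3 uses neither (2.3) nor (S), and it gives $M\preceq-mI$ for some $m>0$. Define

$$\mathcal O_k=\{\chi\mid\|\zeta\|<\kappa r(1-1/k),\ \|\omega-\omega^*\|<r,\ \|s\|<r\}.$$

Choose first $\kappa>0$ and then $r\in(0,\|\omega^*\|/2)$ so small that $\|X(\chi)-M(\omega-\omega^*)\|\le mr/2$ on all these sets. If $\chi^k\in\mathcal O_k$ and $k$ is large, (3.6) gives

$$\|\omega^{k+1}-\omega^*\|\le(1-\tau m/2)r+C\tau^2<r,\qquad\|s^{k+1}\|\le C\tau,\qquad\|\zeta^{k+1}-\zeta^k\|\le C\tau^3.$$

Hence $\chi^{k+1}\in\mathcal O_{k+1}$. For a sequence started in $\mathcal O_j$ with large $j$, it follows that $\zeta^k=\zeta^\infty+O(k^{-2})$ for some $\zeta^\infty$, and $\|u^k-z(\zeta^\infty)\|\asymp k^{-2}$. The corresponding starting points form an open set, which is as close to $z^*$ as desired for small $r$ and large $j$. ∎

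## 4 Quadratic convergence near critical multipliers

We return to (1.1), with $\Phi=\Phi_c$ and $\bar u=(\bar x,\bar\lambda)$, $\bar\lambda\in\Lambda$. Put $\Lambda_0=\ker h'(\bar x)^\top$, so that $\Lambda=\bar\lambda+\Lambda_0$. For $\lambda\in\Lambda$, define

$$\Gamma_\lambda=\{y=(\xi,\eta)\in\ker h'(\bar x)\times\Lambda_0^\perp\mid L''_{xx}(\bar x,\lambda)\xi+h'(\bar x)^\top\eta=0\}.$$

Every nonzero $y\in\Gamma_\lambda$ has $\xi\ne0$, and $\lambda$ is critical if and only if $\Gamma_\lambda\ne\{0\}$.

For $y=(\xi,\eta)$ and $y'=(\xi',\eta')$, let $H[y,y']$ be the orthogonal projection of $h''(\bar x)[\xi,\xi']$ onto $\Lambda_0$. Apart from smoothness, our only assumption on the problem is

$$H[y,y]\ne0\qquad\forall\,y\in\Gamma_{\bar\lambda}\setminus\{0\}. \tag{4.1}$$

Condition (1.4) implies (4.1) for every $\bar\lambda\in\Lambda$. Indeed, if $y\in\Gamma_{\bar\lambda}$, then $L''_{xx}(\bar x,\bar\lambda)[\xi,\xi]=0$, and hence

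$$L''_{xx}(\bar x,\hat\lambda)[\xi,\xi]=\langle\hat\lambda-\bar\lambda,H[y,y]\rangle\qquad\forall\,\hat\lambda\in\Lambda.$$

For critical $\lambda$, define

$$\beta_0=\min\|H[y,y]\|,\qquad\beta_1=\max\frac{\|H[y,y']\|}{\|\xi'\|},\qquad\beta_2=\max\frac{|L'''(\bar x,\lambda)[y,y,y']|}{\|\xi'\|}.$$

The extrema are over unit vectors $y,y'\in\Gamma_\lambda$, and $L'''$ is the third derivative with respect to $(x,\lambda)$. When $\beta_0>0$, set

$$\bar c(\lambda)=\frac{\sqrt{2\beta_1^2+\beta_2^2/8}}{\beta_0}.$$

For noncritical $\lambda$, set $\bar c(\lambda)=0$.

**Theorem 4.1** *Let $f$ and $h$ be smooth, let $\bar x$ be a stationary point of (1.1), and let $\bar\lambda\in\Lambda$ satisfy (4.1); under (1.4), $\bar\lambda$ can be any multiplier. Let $c>\bar c(\bar\lambda)$ and $\sigma>0$.*

*Then, for every starting point close enough to $(\bar x,\bar\lambda)$, the method (1.2) applied to (1.3) converges to $(\bar x,\lambda^*)$ for some $\lambda^*\in\Lambda$, with error $O(k^{-2})$. For almost every such starting point, $\lambda^*$ is noncritical and the rate of convergence is quadratic.*

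*Proof.* *Step 1: the form $\varphi_z$.* As $\lambda\in\Lambda$ tends to $\bar\lambda$, limit points of unit vectors of $\Gamma_\lambda$ are unit vectors of $\Gamma_{\bar\lambda}$. Hence, for all $\lambda\in\Lambda$ near $\bar\lambda$, the number $\bar c(\lambda)$ is defined and is less than $c$. Fix such a $\lambda$, put $z=(\bar x,\lambda)$, and identify $\Lambda_0$ with $\{0\}\times\Lambda_0$.

We have $\Phi=DL'$, where $D=\operatorname{diag}(I,cI)$. Since $L''(z)$ is symmetric, there are orthogonal decompositions

$$N_z=\Gamma_\lambda\oplus\Lambda_0,\qquad(\operatorname{im}\Phi'(z))^\perp=D^{-1}\Gamma_\lambda\oplus\Lambda_0.$$

Let $\Pi^0$ be the orthogonal projector onto $D^{-1}\Gamma_\lambda$. Let $d=y+\nu$, with $y\in\Gamma_\lambda$ and $\nu\in\Lambda_0$. As $L$ is affine in $\lambda$, we have $Q_z(d)=Q_1+Q_2+Q_3$, where

$$Q_1=\Pi^0DL'''(z)[y,\nu],\qquad Q_2=\frac12\Pi^0DL'''(z)[y,y],\qquad Q_3=\frac c2H[y,y].$$

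The vector $Q_3$ is orthogonal to $Q_1$ and $Q_2$.

For any vector $g$, the norm $\|\Pi^0Dg\|$ is the supremum of $\langle g,y'\rangle/\|D^{-1}y'\|$ over nonzero $y'\in\Gamma_\lambda$, and $\|D^{-1}y'\|\ge\|\xi'\|$. Also, $L'''(z)[y,\nu,y']=\langle\nu,H[y,y']\rangle$. Therefore, for $y\ne0$,

$$\|Q_1\|\le\beta_1\|y\|\|\nu\|,\qquad\|Q_2\|\le\frac{\beta_2}2\|y\|^2,\qquad\|Q_3\|\ge\frac{c\beta_0}2\|y\|^2. \tag{4.2}$$

Since $c>\bar c(\lambda)$, for every vector $W_0$ we obtain

$$\langle W_0,W_0+Q_2\rangle+2\|Q_3\|^2\ge2\|Q_3\|^2-\frac14\|Q_2\|^2>\beta_1^2\|y\|^4. \tag{4.3}$$

*Step 2: verification of (2.3) and (S).* Take any sequence $u^j\to\bar u$ outside $\{\bar x\}\times\Lambda$. We show that along a subsequence,

$$0<\|\Phi(u^j)\|^{3/2}=O(\|F'(u^j)\|). \tag{4.4}$$

Let $z^j$ be the projection of $u^j$ onto $\{\bar x\}\times\Lambda$, and let $\rho_j=\|u^j-z^j\|$. We may assume that $(u^j-z^j)/\rho_j\to y\in\mathbb R^n\times\Lambda_0^\perp$. Expanding $\Phi(z^j)=0$ about $u^j$, we get

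$$\rho_j\|F'(u^j)\|\ge\langle\Phi(u^j),\Phi'(u^j)(u^j-z^j)\rangle=\Bigl\langle\Phi(u^j),\ \Phi(u^j)+\frac{\rho_j^2}2\Phi''(\bar u)[y,y]+o(\rho_j^2)\Bigr\rangle. \tag{4.5}$$

If $\|\Phi(u^j)\|/\rho_j^2\to\infty$, this gives (4.4).

Otherwise, we may assume that $\Phi(u^j)/\rho_j^2\to W$. Then $\Phi'(\bar u)y=0$, so $y\in\Gamma_{\bar\lambda}$. Let $Q_2$ and $Q_3$ be computed at $\bar u$ for this $y$. Expanding $h$ about $\bar x$ shows that the $\Lambda_0$-component of $W$ is $Q_3\ne0$. Thus $\|\Phi(u^j)\|\asymp\rho_j^2$.

If $\Phi'(\bar u)^\top W\ne0$, then $\|F'(u^j)\|\asymp\rho_j^2$, and (4.4) holds. If $\Phi'(\bar u)^\top W=0$, then $W=W_0+Q_3$ with $W_0\in D^{-1}\Gamma_{\bar\lambda}$. By (4.5) and (4.3),

$$\liminf_{j\to\infty}\frac{\|F'(u^j)\|}{\rho_j^3}\ge\langle W_0,W_0+Q_2\rangle+2\|Q_3\|^2>0,$$

and (4.4) holds again.

It follows that (2.3) holds, and that $U$ coincides with $\{\bar x\}\times\Lambda$ near $\bar u$. On this affine set, $\Phi'$ depends affinely on $\lambda$. The subsets where its rank is constant are semialgebraic, and hence are finite disjoint unions of smooth submanifolds. This proves (S).

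*Step 3: no characteristic direction is semistable.* Let $d=y+\nu$ be characteristic at a solution $z$ near $\bar u$, and put $\gamma=4\varphi_z(d)>0$. Then $y\ne0$. The vector $Q_1$ is linear in $y$, while $Q_2$ and $Q_3$ are quadratic. By (4.3) with $W_0=Q_1+Q_2$,

$$\gamma\|y\|^2=\langle\varphi_z'(d),y\rangle=\langle Q_1+Q_2,Q_1+2Q_2\rangle+2\|Q_3\|^2>\beta_1^2\|y\|^4.$$

Let $b=H[y,y]\in\Lambda_0\setminus\{0\}$. For $t\in T_zZ\subset\Lambda_0$, (3.1) gives

$$\langle t,b\rangle=L'''(z)[t,y,y]=\langle\Phi''(z)[t,y],D^{-1}y\rangle=0.$$

Thus $b\in K_z$. Since $Q_z$ is affine along $\Lambda_0$, (4.2) yields

$$\varphi_z''(d)[b,b]=\|\Pi^0DL'''(z)[y,b]\|^2\le\beta_1^2\|y\|^2\|b\|^2<\gamma\|b\|^2.$$

So (3.2) fails.

Proposition 2.1 and Theorem 2.1 now give the assertion for every starting point. By Step 3, alternative (a) of Theorem 3.1 holds for almost every starting point. In that case $N_{u^*}=T_{u^*}Z\subset\Lambda_0$, so $\Gamma_{\lambda^*}=\{0\}$, and $\lambda^*$ is noncritical. ∎

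The standard model for attraction to critical multipliers is the fully quadratic problem [4], in which $f$ and the components of $h$ are quadratic forms and $\bar x=0$. For this class, the threshold does not depend on the data or on the dimensions. Condition (4.1) then holds for every $\bar\lambda$ whenever $0$ is a strict minimizer, since $L''_{xx}(0,\bar\lambda)\xi=0$ and $h(\xi)=0$ imply $f(\xi)=0$.

**Theorem 4.2** *Let $f$ and the components of $h$ be quadratic forms, let $\bar x=0$, let $\bar\lambda\in\mathbb R^l$ satisfy (4.1), and let $\sigma>0$.*

*(a) If $c>\sqrt2$, the conclusions of Theorem 4.1 hold.*

*(b) If $0<c<\sqrt2$ and $\dim\ker L''_{xx}(0,\bar\lambda)=1$, then every neighborhood of $(0,\bar\lambda)$ contains a nonempty open set of starting points for which the dual limit is critical and the primal-dual error is exactly of order $k^{-2}$.*

*Proof.* Here $\Lambda_0=\mathbb R^l$, $\Gamma_\lambda=\ker L''_{xx}(0,\lambda)\times\{0\}$, and $Q_2=0$. Step 2 above used only the positivity of the left-hand side of (4.3), so it applies for every $c>0$.

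(a) Suppose that $d=y+\nu$ is semistable at a solution $z$ near $\bar u$. Put $\gamma=4\varphi_z(d)$ and $\mathcal H=\varphi_z''(d)-\gamma I$. Both $d$ and $y$ belong to $K_z$, and hence so does $\nu$. We have

$$\varphi_z(ty+t'\nu)=\frac12t^2t'^2\|Q_1\|^2+\frac12t^4\|Q_3\|^2.$$

Since $d$ is characteristic, $\|Q_1\|^2=\gamma\|\nu\|^2$. Therefore $\mathcal H[\nu,\nu]=0$ and $\mathcal H[y,\nu]=2\gamma\|\nu\|^2$. As $\mathcal H$ is positive semidefinite on $K_z$, this forces $\nu=0$.

Thus $\|y\|=1$ and $\gamma=c^2\|b\|^2/2$, where $b=H[y,y]$ belongs to $K_z$ as in Step 3. The equality $\varphi_z'(y)=\gamma y$ gives $\langle b,H[y,y']\rangle=\|b\|^2\langle y,y'\rangle$ for all $y'\in\Gamma_\lambda$. That is, $\Pi^0DL'''(z)[y,b]=\|b\|^2y$. Hence

$$\mathcal H[b,b]=\left(1-\frac{c^2}2\right)\|b\|^4. \tag{4.6}$$

This is negative, a contradiction. The proof is completed as for Theorem 4.1.

(b) Let the unit vector $y$ span $\Gamma_{\bar\lambda}$. The simple eigenvalue of $L''_{xx}(0,\lambda)$ that vanishes at $\bar\lambda$ has gradient $b=H[y,y]\ne0$ there. The pairs $(0,\lambda)$ with critical $\lambda$ near $\bar\lambda$ thus form a smooth manifold $Z$, on which $\Phi'$ has constant rank, and $K_{\bar u}=\operatorname{span}\{y,b\}$.

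The direction $d=y$ is characteristic, $\mathcal Hy=2\gamma y$, and (4.6) holds. For $c<\sqrt2$, this direction is therefore stable, and Theorem 3.2 applies. ∎

The next example shows that for general problems, the weight must depend on the data. It also shows that weighting does not help when $\sigma$ is driven to zero as in [6, Theorem 4.2].

**Example 4.1** Let $n=l=1$, $f(x)=ax^3/3$ and $h(x)=x^2/2$, so that

$$\Phi_c(x,\lambda)=(\lambda x+ax^2,\ cx^2/2).$$

Then $\bar x=0$, $\Lambda=\mathbb R$, (1.4) holds, and $\bar\lambda=0$ is the only critical multiplier.

Condition (2.3) holds at the origin for every $c>0$. By homogeneity, it suffices to check it on the unit circle. There it follows from Euler's identity away from $(0,\pm1)$, and from Step 2 above near these two noncritical solutions.

On the unit circle, in terms of $t=a+\lambda/x$, we have

$$2\varphi_0=\frac{t^2+c^2/4}{(1+(t-a)^2)^2}.$$

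The derivative of this function is a positive function times the cubic $-t^3+(1+a^2-c^2/2)t+ac^2/2$. The discriminant of the cubic has the sign of

$$\Delta=16(1+a^2-c^2/2)^3-27a^2c^4.$$

If $\Delta<0$, the only critical point is a nondegenerate maximizer. By Theorem 3.1, convergence is then quadratic from almost every point near the origin. If $\Delta>0$, there is a nondegenerate local minimizer, and by Theorem 3.2 the critical multiplier attracts an open set of starting points.

For any fixed $c$, we have $\Delta>0$ when $|a|$ is large, so no single weight serves all problems. For the usual Lagrange system, $c=1$ and $\Delta=(4a^2-1)^2(a^2+2)$, so attraction occurs whenever $|a|\ne1/2$.

Finally, for every $c$, the mapping $\Phi_c$ is 2-regular at the origin in every direction with $x\ne0$, since $\det\Phi_c'(x,\lambda)=-cx^2$. By [6, Theorem 4.2], if $\sigma$ is proportional to $\|\Phi_c(u)\|^\theta$ with $\theta\ge1$, the iterates converge linearly to the critical solution from an open set, whatever the weight.

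We close with two comments on scope. First, Theorem 4.1 applies to inequality constraints written with squared slack variables. If some Karush–Kuhn–Tucker multiplier satisfies strict complementarity and the usual second-order sufficient condition, then the reformulated problem satisfies (1.4). The method may then be started near any other multiplier, including one that violates strict complementarity. The primal limit is the given solution, although the dual limit need not satisfy the sign conditions.

Second, the results are asymptotic. The neighborhood depends on $c$ and $\sigma$, and the constant in the quadratic rate depends on the limit. We obtain no uniform bound on the number of iterations before the quadratic phase begins.
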